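# The stochastic breakdown point of isotonized frontier estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-α quantile frontiers can be made monotone by averaging their upper and lower monotone envelopes. This paper asks what proportion of randomly placed outlying outputs the result can withstand, when the envelopes are taken over the input levels having at least $k$ peers. For every configuration of inputs without ties, this proportion is bounded on both sides in terms of the numbers of small peer groups. The bounds give an Erdős–Rényi law for orthants on irregular point sets. Suppose that $M$ firms have minimal inputs, that $k\to\infty$ with $\log k=o(\log M)$, and that the number of firms with few peers obeys a polynomial growth condition. With two or three inputs, the Kullback–Leibler divergence between $1-\alpha$ and the breakdown point is then asymptotic to $(\log M)/k$. With $p\ge4$ inputs, the possible leading constants fill exactly the interval $[1,\lfloor p/2\rfloor]$. An exact law holds in every dimension for random inputs whose density is bounded above and below on a convex, freely disposable set. For such inputs the bias of isotonized order-$m$ frontiers is also obtained.

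*AMS subject classification:* 62G35; 62G05; 60F10; 60C05

*Keywords:* Monotone boundary; Isotonization; Stochastic breakdown; Erdős–Rényi law; Spread measure

## 1. Introduction and basic notation

Consider $n$ firms with inputs $x_i=(x_i^1,\dots,x_i^p)\in\mathbb R_+^p$, $p\ge2$, and outputs $y_i\in\mathbb R_+$. Inequalities between vectors, strict or not, are required in every coordinate. The *peer group* of an input level $z$ is
$$S(z)=\{i: x_i\le z\}.$$
Let $\widehat F_n(\cdot|z)$ be the empirical distribution function of the outputs in $S(z)$. The order-$m$ frontier of Cazals et al. [6] and the order-$\alpha$ frontier of Aragon et al. [2] are estimated by
$$\widehat\varphi_{m,n}(z)=\int_0^\infty\big(1-[\widehat F_n(y|z)]^m\big)\,dy,\qquad \widehat q_{\alpha,n}(z)=\inf\{y:\widehat F_n(y|z)\ge\alpha\}.$$

Neither function need be monotone. Building on Mukerjee and Stern [21], Daouia and Simar [12] replace such a function $r$, on a domain $D$, by
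$$r^\#=\frac{r^u+r^l}{2},\qquad r^u(x)=\sup_{z\in D,\ z\le x}r(z),\qquad r^l(x)=\inf_{z\in D,\ z\ge x}r(z).\tag{1}$$
They show that this operator contracts the sup-norm, and they conclude from examples that it also improves robustness. Its asymptotic theory was developed by Daouia and Park [10]. For the unconstrained frontiers, influence functions and breakdown values are given in [11] and [9]. An automatically monotone alternative is proposed in [8].

The average in (1) halves the effect of an outlier near its own input level, but passes the other half on to all larger inputs. It is therefore natural to ask how many outliers the isotonized frontier can bear at a given level $x$, when they occur at random, as recording errors do.

The answer depends on how far $D$ reaches towards small inputs. The theory in [12] uses a fixed interior domain, whereas the computations cover the whole range of the data. We interpolate between these choices by taking
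$$D=D_k=\{z:|S(z)|\ge k\}.$$
The problem is then to find when some peer group of at least $k$ firms contains a proportion of outliers greater than $1-\alpha$.

If $p=2$ and no two inputs are comparable, peer groups are intervals of a sequence, and the answer is the law of Erdős and Rényi [14]. Related results exist for multivariate scan statistics [3,23] and for ratio-type empirical processes [1,15]. Sharp lower bounds in this area usually come from many disjoint or nearly disjoint windows, supplied by a lattice or by a hypothesis such as Alexander's fullness [1]. For peer groups this is insufficient. There are at most $n$ disjoint nonempty groups, yet we shall meet designs that behave like $n^{\lfloor p/2\rfloor}$ independent trials.

Our main result, Theorem 2.1, is a converse to the union bound that assumes only the absence of ties. It shows that the mere number of small peer groups forces breakdown, however they overlap, with arbitrarily small loss in the leading constant. Exact laws follow under growth conditions on these numbers.

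The proof uses spread measures. For families of bounded Vapnik–Chervonenkis dimension, these locate containment thresholds up to a multiplicative factor; see Balogh et al. [4] and Shangguan [22]. Here such a factor would lose the answer. Lemma 3.3 adapts the planting argument of Mossel et al. [20]. Lemma 3.2 starts from the tight constraints of a maximal packing, a device also used in [22]. The new step is to encode a peer group by $p$ tight sets, whose overlaps are counted only once.

## 2. Breakdown of the monotone estimators

Assume throughout that no two inputs have the same value in any coordinate. Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Fix also $x\in D_k$, and write $I=S(x)$ and $n_x=|I|$. Let
$$\mathcal S=\{S(z):z\in\mathbb R^p,\ z\le x\},$$
a family that includes the empty set. Its members are called *groups*. For real $t\ge0$, put
$$N_t=\#\{S\in\mathcal S:|S|\le t\},\qquad M_t=\#\{i\in I:|S(x_i)|\le t\}.$$
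Thus $M=M_1$ is the number of peers of $x$ whose inputs are minimal.

Attach to the firms independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, independent of the data, and let $R_\varepsilon=\{i:U_i\le\varepsilon\}$. In the spirit of Donoho and Huber [13], the *stochastic breakdown point* of an estimator is the least $\varepsilon$ for which it can be made arbitrarily large by changing the outputs in $R_\varepsilon$.

Denote by $\varepsilon_k^\#$ the stochastic breakdown point of $\widehat q^{\,\#}_{\alpha,n}(x)$ computed on $D_k$. The $\alpha$-quantile of $s$ values can be made arbitrarily large exactly when more than $\beta s$ of them may be changed. Since $r^u/2\le r^\#\le r^u$ for $r\ge0$,
$$\varepsilon_k^\#\le\varepsilon\iff |S\cap R_\varepsilon|>\beta|S|\ \text{ for some }S\in\mathcal S\text{ with }|S|\ge k.\tag{2}$$
In particular, $\varepsilon_k^\#$ is nondecreasing in $k$. It never exceeds the breakdown point of $\widehat q_{\alpha,n}(x)$, which tends to $\beta$ in probability as $n_x\to\infty$.

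For $0<\varepsilon\le b\le1$, let
$$H(b,\varepsilon)=b\log\frac b\varepsilon+(1-b)\log\frac{1-b}{1-\varepsilon},$$
and put $H(b,\varepsilon)=0$ for $\varepsilon>b$. A large value of $H(\beta,\varepsilon_k^\#)$ means early breakdown.

**Theorem 2.1.** *For every $\delta\in(0,1)$ there are $\theta\in(0,1)$ and $C<\infty$, depending only on $p,\alpha,\delta$, with the following property. For every design without ties, every $x$ and every integer $2\le k\le n_x$, with probability at least $1-C/k$,*
$$(1-\delta)\log N_{\theta k}-C\log k\ \le\ kH(\beta,\varepsilon_k^\#)\ \le\ \max_{s\ge k}\frac ks\log N_s+2\log k.\tag{3}$$

The constants depend neither on $n$ nor on the positions of the inputs. The next result says how much of the answer is determined by the easily observed number $M$. It concerns sequences of designs, with $x$ and $k$ allowed to depend on $n$.

**Theorem 2.2.** *Suppose that $k\to\infty$ and $\log k=o(\log M)$.*

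(i) *For any sequence of designs without ties, $kH(\beta,\varepsilon_k^\#)\ge(1-o_P(1))\log M$.*

(ii) *Suppose also that, for a constant $a\ge0$ and a sequence $\delta_n\to0$,*
$$M_s\le s^aM^{1+\delta_n}\quad\text{for all }s\ge k.\tag{4}$$
*Then $kH(\beta,\varepsilon_k^\#)\le(\lfloor p/2\rfloor+o_P(1))\log M$. In particular, for $p=2$ and $p=3$,*
$$\frac{kH(\beta,\varepsilon_k^\#)}{\log M}\xrightarrow{P}1.$$

(iii) *For $p\ge4$ and every $\gamma\in[1,\lfloor p/2\rfloor]$, there are designs with $M=n$, hence satisfying (4), for which this ratio tends to $\gamma$ in probability.*

Now let the inputs be independent copies $X_1,\dots,X_n$ of a vector $X$ with distribution function $F_X$ and continuous marginals. Fix $x$ with $F_X(x)>0$, and put
$$K(t)=P(X\le x,\ F_X(X)\le t),\qquad \kappa_n=nK(1/n).$$
The number $\kappa_n$ is essentially Alexander's capacity [1] at level $1/n$. Under either condition below, it has the same order as $EM$.

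**Theorem 2.3.** *Assume one of the following.*

(a) *$p\in\{2,3\}$, and $K(2t)\le C_0K(t)$ for some $C_0$ and all $t>0$.*

(b) *$p\ge2$ is arbitrary. On $[0,x]$, the law of $X$ has a density $f$ that lies between two positive constants on a compact convex set $\mathcal X\subset[0,x]$ and vanishes elsewhere. The set is freely disposable: $z\in\mathcal X$ and $z\le z'\le x$ imply $z'\in\mathcal X$.*

*If $\kappa_n\to\infty$, $k\to\infty$ and $\log k=o(\log\kappa_n)$, then*
$$\frac{kH(\beta,\varepsilon_k^\#)}{\log\kappa_n}\xrightarrow{P}1.$$

For these input laws, monotonicity in $k$ gives three regimes, with convergence in probability:

- If $k=o(\log\kappa_n)$, the breakdown point tends to $0$.
- If $k\sim c\log\kappa_n$ with $0<c<\infty$, it tends to the root $\varepsilon\in(0,\beta)$ of $H(\beta,\varepsilon)=1/c$.
- If $k/\log\kappa_n\to\infty$ and $k=o(n)$, it tends to $\beta$, as for the unconstrained estimator.

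We return to fixed designs. When minimal firms are numerous, the two sides of (3) nearly agree at all but a bounded number of scales, in any dimension and without (4).

**Corollary 2.4.** *Let $c,\delta\in(0,1)$. There is $C=C(p,\alpha,c,\delta)$ such that the following holds for every design without ties and with $M\ge n_x^c$. For all $2\le k\le n_x$ outside at most $C$ intervals $[2^i,2^{i+1})$, with probability at least $1-C/k$,*
$$|kH(\beta,\varepsilon_k^\#)-\log N_k|\le\delta\log N_k+C\log k.$$

This also covers scans by axis-parallel boxes over any point set without ties. For even $p$, map $w_i\in[0,1]^{p/2}$ to $x_i=(w_i,\mathbf 1-w_i)$ and take $x=\mathbf 1$. The groups are then the sets cut out by boxes, and $M=n$.

A single outlier already breaks down an order-$m$ frontier [9], so we measure its bias instead. Move all outputs in $R_\varepsilon$ to a common value $y$, and define the *slope* of an estimator $T$ as $\lim_{y\to\infty}T/y$. Put $g(t)=1-(1-t)^m$.

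**Corollary 2.5.** *Under the conditions of Theorem 2.3, let $k\sim c\log\kappa_n$ with $0<c<\infty$. Fix $m\ge1$ and $\varepsilon\in(0,1)$. The slopes of $\widehat\varphi_{m,n}(x)$ and $\widehat\varphi^{\,l}_{m,n}(x)$ tend to $g(\varepsilon)$ in probability. That of $\widehat\varphi^{\,\#}_{m,n}(x)$ tends to the strictly larger number*
$$\frac{g(\varepsilon)+g(b_c)}2,\qquad b_c=\max\{b\in[\varepsilon,1]:H(b,\varepsilon)\le1/c\}.$$

## 3. Lemmas and proofs

We use Hoeffding's inequalities [16]. If $Z$ is binomial $(s,\varepsilon)$, $b\ge\varepsilon$ and $u>0$, then
$$P(Z\ge bs)\le e^{-sH(b,\varepsilon)},\qquad P(\pm(Z-\varepsilon s)\ge u)\le e^{-2u^2/s}.\tag{5}$$
Write $\mathcal S_k$ for the family of groups with exactly $k$ members, and put
$$B=(k+p)^p.$$

The first lemma collects the geometry. Part (ii) is the familiar description of a maximal orthant by its defining points; see, e.g., [18].

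**Lemma 3.1.** (i) *The family $\mathcal S$ is closed under intersection. For $W\subset I$ there are at most $(|W|+1)^p$ sets $S\cap W$ with $S\in\mathcal S$. Every group with at least $k$ members contains a member of $\mathcal S_k$.*

(ii) *For each $S\in\mathcal S$ there is $z\in(-\infty,\infty]^p$ with $S=\{i\in I:x_i<z\}$ and the following property. Whenever $z^\nu<\infty$, some $v_\nu\in I\setminus S$ satisfies*
$$x_{v_\nu}^\nu=z^\nu,\qquad x_{v_\nu}^{\nu'}<z^{\nu'}\ \ (\nu'\ne\nu),\qquad S\cup\{v_\nu\}\in\mathcal S.$$
*With the convention $v_\nu=*$ when $z^\nu=\infty$, the list $(v_1,\dots,v_p)$ determines $S$.*

**Proof.** (i) We have $S(z)\cap S(z')=S(z\wedge z')$. Each coordinate threshold cuts $W$ in at most $|W|+1$ ways. Since there are no ties, lowering the first threshold removes members one at a time.

(ii) The groups are exactly the sets $\{i\in I:x_i<z\}$. Start from any such representation of $S$, and raise $z^1,\dots,z^p$ in turn as far as possible without changing the set. If $z^\nu$ stops at a finite value, it is stopped by an index $v_\nu$ with the first two properties, and later steps preserve them. Raising $z^\nu$ slightly further adds only $v_\nu$, because there are no ties. Finally, the list determines $z$. □

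For a measure $\mu$ on $\mathcal S_k$ and $A\subset I$, write $\mu[A]=\mu\{T:T\supset A\}$. The next lemma is the main step. It turns a count of small groups into a random group of size $k$ that is unlikely to contain any prescribed large set.

**Lemma 3.2.** *Let $0\le j<k\le n_x$, with $j$ real, and let $h>0$, $Q\ge1$. If*
$$N_j>(2Q)^pB^{2p+2}e^{h(k+pj+p)},\tag{6}$$
*then there is a probability measure $\mu$ on $\mathcal S_k$ such that*
$$\mu[A]\le Q^{-1}e^{-h|A|}\quad\text{for all }A\subset I\text{ with }|A|>j.\tag{7}$$

**Proof.** Among the nonnegative measures on $\mathcal S_k$ that satisfy (7) and have mass at most one, choose $\mu$ of greatest mass. We suppose that this mass is less than one and contradict (6).

Call $A$ *tight* if $|A|>j$ and equality holds in (7). Every $T\in\mathcal S_k$ contains a tight set, since otherwise its weight could be increased. Moreover, every tight set $A$ is a group. Indeed, $\mu[A]>0$, so we may form the intersection $\bar A$ of the members of $\mathcal S_k$ containing $A$. It is a group with $\mu[\bar A]=\mu[A]$, and (7) forces $\bar A=A$.

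*Step 1: counting lists of tight sets.* Every $E\subset I$ satisfies $\mu[E]\le e^{h(j-|E|)}$. This follows from (7) if $|E|>j$, and from the bound on the total mass otherwise. Each member of $\mathcal S_k$ contains at most $B$ groups, so
$$\sum_{A\text{ tight},\ A\supset E}e^{-h|A|}=Q\sum_{A\text{ tight},\ A\supset E}\mu[A]\le QB\,\mu[E]\le QBe^{h(j-|E|)}.$$
Let $|W|<k+p$. Splitting according to $E=A\cap W$, which takes at most $B$ values, gives
$$\sum_{A\text{ tight or empty}}e^{-h|A\setminus W|}\le1+QB^2e^{hj}\le2QB^2e^{hj}.\tag{8}$$

Let $\mathcal L$ be the set of lists $(A_1,\dots,A_p)$ of tight or empty sets whose union has fewer than $k+p$ elements. The size of this union is
$$\sum_{\nu=1}^p|A_\nu\setminus(A_1\cup\dots\cup A_{\nu-1})|.$$
Applying (8) to the sums over $A_p,\dots,A_1$ in turn, we obtain
$$|\mathcal L|\,e^{-h(k+p)}\le\sum_{\mathcal L}e^{-h|A_1\cup\dots\cup A_p|}\le(2QB^2e^{hj})^p.\tag{9}$$

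*Step 2: encoding small groups.* Call a group *free* if it contains no tight set. All groups of size at most $j$ are free. By Lemma 3.1(i), every free group has fewer than $k$ members.

Let $S$ be a free group that is maximal under inclusion, and take $(v_1,\dots,v_p)$ from Lemma 3.1(ii). If $v_\nu\ne*$, the group $S\cup\{v_\nu\}$ contains a tight set $A_\nu$. This set contains $v_\nu$, since $S$ is free. If $v_\nu=*$, put $A_\nu=\emptyset$. The union of these sets has at most $|S|+p<k+p$ elements, so $(A_1,\dots,A_p)\in\mathcal L$.

Given this list, each $v_\nu$ is either $*$ or an element of the union. There are thus at most $B$ possibilities for $(v_1,\dots,v_p)$, and hence for $S$. So there are at most $B|\mathcal L|$ maximal free groups. Each contains at most $B$ groups, and every group of size at most $j$ lies in one of them. Therefore $N_j\le B^2|\mathcal L|$, which together with (9) contradicts (6). □

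We next show that such a measure produces a group rich in outliers. As in [20], we plant one such group and draw a second one from the posterior distribution.

**Lemma 3.3.** *Let $k\ge2$ and $0<\varepsilon<b<1$, and put*
$$h=H(b,\varepsilon),\quad\lambda=\log\frac{b(1-\varepsilon)}{\varepsilon(1-b)},\quad u=\sqrt{\tfrac k2\log(kB)},\quad Q=k^2Be^{\lambda u}.$$
*Suppose that a probability measure $\mu$ on $\mathcal S_k$ satisfies (7). Then, with probability at least $1-5/k$, some $T\in\mathcal S_k$ satisfies*
$$|T\cap R_\varepsilon|\ge bk-(b-\varepsilon)j-3u.$$

**Proof.** Let $R=R_\varepsilon\cap I$, with law $P_0$. Draw $S$ from $\mu$ independently of the $U_i$, and put $R'=R\cup(S\cap R_b)$. For $A,W\subset I$, define
$$L_A(W)=\Big(\frac b\varepsilon\Big)^{|A\cap W|}\Big(\frac{1-b}{1-\varepsilon}\Big)^{|A\setminus W|}=\exp\{h|A|+\lambda(|A\cap W|-b|A|)\}.$$
Given $S$, the set $R'$ has density $L_S$ with respect to $P_0$. Its unconditional density is $L=\sum_{A\in\mathcal S_k}\mu(A)L_A$. Hence
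$$P(L(R')<1/k)=E_0[L\,1(L<1/k)]\le1/k.\tag{10}$$

Given all these variables, draw $T\in\mathcal S_k$ with probabilities $\mu(T)L_T(R')/L(R')$. By Bayes' formula, $(T,R')$ has the same law as $(S,R')$. Since $e^{-2u^2/k}=1/(kB)$, (5) gives
$$P(|T\cap R'|<bk-u)\le1/k.\tag{11}$$

Let $G$ be the event that every group $E\subset S$ satisfies
$$|E\cap R'|\le b|E|+u\quad\text{and}\quad|E\cap R|\ge\varepsilon|E|-u.$$
There are at most $B$ such groups, so $P(G^c)\le2/k$ by (5). On $G$, each of them satisfies $L_E(R')\le e^{h|E|+\lambda u}$.

The event $G$ is determined by $S$ and $(U_i)_{i\in S}$. Conditionally on these variables, $L_A(R')$ has mean $L_{A\cap S}(R')$, because its factors outside $S$ are independent with mean one. Consequently,
$$P\big(|S\cap T|>j,\ G,\ L(R')\ge1/k\big)\le k\,E\Big[1_G\sum_{A:\,|A\cap S|>j}\mu(A)L_{A\cap S}(R')\Big].$$
Collect the terms according to the group $A\cap S$, which has at most $B$ possible values. By (7), the right-hand side is at most
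$$kBQ^{-1}e^{\lambda u}=1/k.$$

Combining this with (10) and (11), we find that with probability at least $1-5/k$ the event $G$ holds, $|S\cap T|\le j$, and $|T\cap R'|\ge bk-u$. The sets $R$ and $R'$ differ only inside $S$. Applying the inequalities of $G$ to $S\cap T$, we get
$$|T\cap R'|-|T\cap R|\le(b-\varepsilon)j+2u,$$
which proves the lemma. □

**Proof of Theorem 2.1.** *Upper bound.* Put $\tau=2(\log k)/k$, and let $\varepsilon\in(0,\beta)$ solve $H(\beta,\varepsilon)=\max_{s\ge k}s^{-1}\log N_s+\tau$. By (2) and (5),
$$P(\varepsilon_k^\#\le\varepsilon)\le\sum_{s\ge k}N_se^{-sH(\beta,\varepsilon)}\le\sum_{s\ge k}e^{-s\tau}\le k^{-2}(1+1/\tau)\le2/k.\tag{12}$$

*Lower bound.* Let $\eta\in(0,\alpha/2]$ be a small constant to be chosen, and put $\theta=\eta/4$, $j=\theta k$ and $\Lambda=(1-\delta)\log N_j$. We may assume that $k>C$ and $\Lambda>C\log k$, since otherwise there is nothing to prove. Let $\varepsilon\in(0,\beta)$ solve $kH(\beta,\varepsilon)=\Lambda$. It suffices to show that $P(\varepsilon_k^\#\le\varepsilon)\ge1-5/k$, and to take $C\ge7$.

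Write $H=H(\beta,\varepsilon)$, $d=\beta-\varepsilon$ and $b=\beta+\eta d\le1-\alpha/2$. Define $h,\lambda,u,Q$ as in Lemma 3.3. We claim that, for a constant $c_\alpha$ depending only on $\alpha$,
$$\min(H,1)\le c_\alpha d^2,\qquad\lambda d\le c_\alpha H.\tag{13}$$
Recall the standard bounds $2d^2\le H\le d^2/(\varepsilon(1-\varepsilon))$. If $\varepsilon\ge\beta/2$, then
$$H\le\frac{2d^2}{\alpha\beta},\qquad\lambda=\int_\varepsilon^b\frac{dt}{t(1-t)}\le\frac{8d}{\alpha\beta},$$
and (13) follows. If $\varepsilon<\beta/2$, then $d\ge\beta/2$ and $H\ge\beta^2/2$. In this case (13) follows from
$$\lambda\le\log\frac1\varepsilon+\log\frac2\alpha,\qquad H\ge\beta\log\frac1\varepsilon-\log2.$$

By (13),
$$\Big(\frac u{kd}\Big)^2\le\frac{c_\alpha\log(kB)}{2\min(\Lambda,k)}.$$
Since $\log(kB)=O(\log k)$, we have $u\le\eta kd/8$ once $C$ is large enough in terms of $p,\alpha,\eta$. Hence
$$bk-(b-\varepsilon)j-3u\ge\beta k+\eta dk\Big(1-\frac12-\frac38\Big)>\beta k.\tag{14}$$

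It remains to verify (6). By (13), $\lambda u\le c_\alpha\eta\Lambda$. The function $H(\cdot,\varepsilon)$ is convex with derivative $\lambda$ at $b$, so
$$h\le H+\lambda\eta d\le(1+c_\alpha\eta)H.$$
The logarithm of the right-hand side of (6) is therefore at most
$$\Lambda\Big\{\frac{c_p}C+pc_\alpha\eta+(1+c_\alpha\eta)\Big(1+\frac{p\eta}4+\frac pC\Big)\Big\},$$
where $c_p$ depends only on $p$. Choose $\eta$ small and then $C$ large, so that the expression in braces is less than $1/(1-\delta)$. Then (6) holds. Lemmas 3.2 and 3.3, together with (14) and (2), complete the proof. □

To pass from groups to firms, we use a result of Kaplan et al. [17], based on [5]. For $p\ge2$ and $t\ge1$, a set of at most $t$ points in $\mathbb R^p$ without ties has at most $C_pt^{\lfloor p/2\rfloor}$ maximal empty orthants $\{w:w<z\}$, where $z\in(-\infty,\infty]^p$. The following consequence is a standard application of the sampling method of Clarkson and Shor [7].

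**Lemma 3.4.** *If $I\ne\emptyset$, then for every integer $s\ge1$,*
$$M_s\le N_s\le eC_p(s+1)^pM_s^{\lfloor p/2\rfloor}.$$

**Proof.** The map $i\mapsto S(x_i)$ is injective, which gives the first inequality.

Every group $S$ of size at most $s$ lies in $J=\{i\in I:|S(x_i)|\le s\}$. Apply Lemma 3.1(ii) to the design $J$, obtaining $z$ and $(v_\nu)$ for each such $S$. Now retain each index of $J$ independently with probability $1/(s+1)$. With probability at least $e^{-1}(s+1)^{-p}$, all the $v_\nu\ne*$ are retained and no member of $S$ is. In that case $\{w:w<z\}$ is a maximal empty orthant of the retained points. Distinct groups give distinct orthants, so taking expectations proves the second inequality. □

We shall repeatedly use the fact that $(k/s)\log s\le\log k$ for $s\ge k\ge3$.

**Proof of Theorem 2.2.** For fixed $\theta$ and large $n$, we have $N_{\theta k}\ge M$. Part (i) follows from (3), since $\delta$ is arbitrary. Under (4), Lemma 3.4 gives
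$$\max_{s\ge k}\frac ks\log N_s\le\lfloor p/2\rfloor(1+\delta_n)\log M+O(\log k),$$
which proves (ii).

For (iii), put $p'=\lfloor p/2\rfloor$. Split the firms into $p'$ blocks of sizes
$$n_2=\dots=n_{p'}=\Big\lceil\frac{n^{(\gamma-1)/(p'-1)}}{2p'}\Big\rceil,\qquad n_1=n-(p'-1)n_2.$$
Then $\prod_rn_r=n^{\gamma+o(1)}$. Choose distinct numbers $t_1,\dots,t_n\in(0,1)$. For firm $i$ in block $r$, let coordinates $2r-1$ and $2r$ equal $1+t_i$ and $2-t_i$, and let all the others equal $t_i$. Take $x=(2,\dots,2)$. There are no ties and no two inputs are comparable, so $M=n$.

Any choice of one firm from each block is a group, namely the peer group of the coordinatewise maximum of their inputs. Thus $N_{p'}\ge\prod_rn_r$. Conversely, within a block every coordinate is monotone in $t_i$. A group therefore meets each block in an interval for this order, and
$$N_s\le\prod_r(1+sn_r)\le(2s)^{p'}\prod_rn_r.$$
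Substituting these two bounds in (3) gives the limit $\gamma$. □

The last lemma supplies the counts for random inputs.

**Lemma 3.5.** *Under (a) or (b) of Theorem 2.3, there are constants $a,C\ge0$ such that, for all integers $n\ge2$ and $s\ge1$,*
$$EM_s\le Cs^a\kappa_n,\qquad EN_s\le1+Cs^pEM_s.$$

**Proof.** *Step 1: the first inequality, assuming $K(2t)\le C_0K(t)$.* Iteration gives $K(\tau t)\le C(1+\tau)^aK(t)$ for all $\tau,t>0$. If $Z$ is binomial $(n-1,t)$, then
$$P(Z\le s-1)\le e\,E(1-1/s)^Z=e(1-t/s)^{n-1}\le e^{1-nt/(2s)}.$$
Hence
$$EM_s\le en\,E\big[1(X\le x)e^{-nF_X(X)/(2s)}\big]=en\int_0^\infty K(2sw/n)e^{-w}\,dw\le Cs^a\kappa_n.$$
Together with Lemma 3.4, this settles case (a).

*Step 2: condition (b) implies $K(2t)\le C_0K(t)$.* Suppose that $c_0\le f\le c_1$ on $\mathcal X$. For $z\in\mathcal X$, put
$$v(z)=\operatorname{vol}(\mathcal X\cap[0,z]),\qquad t_\nu(z)=\max\{t:z-te_\nu\in\mathcal X\},$$
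where $e_\nu$ is the $\nu$th unit vector. By free disposability, $\mathcal X\cap[0,z]$ lies in the box $\prod_\nu[z^\nu-t_\nu,z^\nu]$. By convexity, it contains the simplex with vertices $z$ and $z-t_\nu e_\nu$. Thus
$$\frac1{p!}\prod_\nu t_\nu\le v(z)\le\prod_\nu t_\nu,\qquad c_0v\le F_X\le c_1v.\tag{15}$$

Consider a segment in which $\mathcal X$ meets a line parallel to $e_1$. The function $v$ vanishes at its lower end, by (15). It is convex along the segment, because the sections of $\mathcal X$ increase with the first coordinate. For $\tau\ge1$, shrinking the segment towards its lower end by the factor $1/\tau$ therefore maps $\{v\le\tau t\}$ into $\{v\le t\}$.

By Fubini's theorem, $V(t)=\operatorname{vol}\{z\in\mathcal X:v(z)\le t\}$ satisfies $V(\tau t)\le\tau V(t)$. Since
$$c_0V(t/c_1)\le K(t)\le c_1V(t/c_0),\tag{16}$$
we obtain $K(2t)\le2(c_1/c_0)^2K(t)$.

*Step 3: the second inequality under (b).* Let $s\le n$, and let $Z$ be the coordinatewise maximum of $X_1,\dots,X_s$. The set $\{1,\dots,s\}$ is a group exactly when $Z\le x$ and no other input lies below $Z$. Almost surely, $Z\le x$ implies $Z\in\mathcal X$.

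Partition the coordinates according to which observation attains the maximum. This shows that the density of $Z$ at $z\in\mathcal X$ is at most
$$\sum_\pi s^{|\pi|}F_X(z)^{s-|\pi|}\prod_{J\in\pi}f_J(z).$$
Here $\pi$ runs over the partitions of $\{1,\dots,p\}$ with at most $s$ blocks, and $f_J(z)$ is the integral of $f$ over the face $\{w\le z:w^\nu=z^\nu\text{ for }\nu\in J\}$. We have $f_J(z)\le c_1\prod_{\nu\notin J}t_\nu$. By (15),
$$\prod_{J\in\pi}f_J(z)\le c_1^{|\pi|}\Big(\prod_\nu t_\nu\Big)^{|\pi|-1}\le CF_X(z)^{|\pi|-1}.$$
Since $f\ge c_0$ on $\mathcal X$, the expected number of groups of size $s$ is at most
$$Cs^p\binom ns\int_{\mathcal X}F_X^{s-1}(1-F_X)^{n-s}f\,dz=Cs^{p-1}E(M_s-M_{s-1}).$$
Summing over sizes and adding the empty group finishes the proof. □

Since $EM\ge\kappa_n(1-1/n)^{n-1}\ge\kappa_n/e$, the lemma also shows that $EM\asymp\kappa_n$.

**Proof of Theorem 2.3.** There are almost surely no ties. Also $k=n^{o(1)}$, so $k\le n_x$ with probability tending to one.

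Let $J=\{i\in I:F_X(X_i)\le1/n\}$. Its size is binomial with mean $\kappa_n\to\infty$. Given $X_i$ with $i\in J$, the mean of $|S(X_i)|$ is at most $2$. For fixed $\theta>0$, the expected number of $i\in J$ with $|S(X_i)|>\theta k$ is thus at most $2\kappa_n/(\theta k)=o(\kappa_n)$. Hence, with probability tending to one,
$$N_{\theta k}\ge M_{\theta k}\ge\kappa_n/2.$$

In the other direction, Lemma 3.5 and Markov's inequality give
$$P\big(N_s>s^{a+p+2}\kappa_n\text{ for some }s\ge k\big)\le C\sum_{s\ge k}s^{-2}\to0.$$
Outside this event, the right-hand side of (3) is at most $\log\kappa_n+O(\log k)$. Apply Theorem 2.1 conditionally on the inputs, and let $\delta\downarrow0$. □

**Proof of Corollary 2.4.** For $t\ge1$,
$$c\log n_x\le\log N_t\le p\log(n_x+1)\le2p\log n_x.$$
Put $A=2p/c$. For $s\ge Ak$ we have $(k/s)\log N_s\le\log N_k$, so the maximum in (3) is at most $\log N_{Ak}$.

Take $\theta$ from Theorem 2.1 with $\delta/2$ in place of $\delta$, and choose an integer $w$ with $2^w\ge\max(2A,1/\theta)$. The sequence $a_i=\log\log N_{2^i}$, $i\ge0$, is nondecreasing, with total increase at most $\log A$. Therefore
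$$\sum_{i\ge w}(a_{i+w}-a_{i-w})\le2w\log A.$$
Discard the indices $i<w$ and those whose term exceeds $\log(1+\delta/2)$. Their number is bounded in terms of $p,\alpha,c,\delta$. For any other $i$ and $k\in[2^i,2^{i+1})$,
$$\log N_{\theta k}\le\log N_k\le\log N_{Ak}\le(1+\delta/2)\log N_{\theta k}.$$
The conclusion follows from (3). □

**Proof of Corollary 2.5.** Let $\rho(z)=|S(z)\cap R_\varepsilon|/|S(z)|$. Once $y$ exceeds all the original outputs, $\widehat\varphi_{m,n}(z)$ differs from $yg(\rho(z))$ by at most the largest of them. The slopes of the unconstrained, lower and upper estimators are thus $g(\rho(x))$, $g(\rho^l(x))$ and $g(\rho^u(x))$.

There are at most $(n+1)^p$ sets $S(z)$ with $z\ge x$. Each has at least $n_x$ members, and $n_x/n\to F_X(x)>0$. By (5), both $\rho(x)$ and $\rho^l(x)$ tend to $\varepsilon$ in probability.

For any $\beta\in(\varepsilon,1)$, (2) shows that $\rho^u(x)>\beta$ if and only if $\varepsilon_k^\#\le\varepsilon$, where the quantile order is $1-\beta$. By Theorem 2.3, $H(\beta,\varepsilon_k^\#)\to1/c$ in probability. The probability that $\rho^u(x)>\beta$ therefore tends to one if $\beta<b_c$, and to zero if $\beta>b_c$. Hence $\rho^u(x)\to b_c$ in probability. Finally, $b_c>\varepsilon$ and $g$ is strictly increasing. □

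## 4. Choice of the domain in practice

Under the conditions of Theorem 2.3, withstanding a contamination rate $\varepsilon<1-\alpha$ requires, to first order,
$$k\approx\frac{\log\kappa_n}{H(1-\alpha,\varepsilon)}.\tag{17}$$
For $\alpha=0.95$, the factor $1/H$ is about $6.8$, $24$ and $61$ at contamination rates of $0.1\%$, $1\%$ and $2\%$.

The numerator depends strongly on the shape of the input set.

- If $\mathcal X$ is a box, then $V(t)\asymp t\log^{p-1}(1/t)$ as $t\downarrow0$, and (16) gives $\log\kappa_n\sim(p-1)\log\log n$.
- If $\mathcal X$ is a simplex $\{z\le x:\sum_\nu(x^\nu-z^\nu)\le c\}\subset\mathbb R_+^p$, so that the inputs are substitutes, then $V(t)\asymp t^{1/p}$ and $\log\kappa_n\sim(1-1/p)\log n$.

Formula (17) is asymptotic, and the neglected terms can matter at usual sample sizes. Inequality (12) provides a finite-sample guarantee.

With no trimming, one contaminated minimal firm is enough for breakdown. Hence $E\varepsilon_1^\#\le1/(M+1)$ for every fixed design and every $\alpha$. This remains true when the envelopes are computed only over the observed inputs, as suggested in [12, Section 4].

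Choosing another best monotone approximation in sup-norm does not help. Suppose that the event in (2) occurs, and put the outliers at a large value $y$. The function $\widehat q_{\alpha,n}$ takes values in $[0,y]$, and equals $y$ at some $z\in D_k$ with $z\le x$. The constant $y/2$ approximates it within $y/2$. Every best nondecreasing approximation is therefore at least $y/2$ at $z$, and so also at $x$.

The lower envelope $\widehat q^{\,l}_{\alpha,n}$ avoids the problem. It is monotone, and it is a sup-norm contraction by the proof of [12, Lemma 3.1]. Since it lies below $\widehat q_{\alpha,n}$, it never breaks down earlier than the unconstrained estimator.

## 5. Conclusions

Averaging the two monotone envelopes cannot raise the stochastic breakdown point of a quantile frontier, and may reduce it to zero asymptotically. For every design without ties, the loss is bounded on both sides by counts of peer groups. In the regime of Theorem 2.2 and under (4), the number of minimal firms determines it to first order with two or three inputs, but not with four or more.

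For the input laws of Theorem 2.3, full asymptotic robustness is restored by keeping only the input levels with many more than $\log\kappa_n$ peers. We have not treated tied inputs. Nor have we found the exact constant at scales where the number of peer groups changes so abruptly that the two sides of (3) separate.
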